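\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,microtype,enumitem}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\RR}{\mathcal R}
\newcommand{\Ss}{\mathcal S}
\newcommand{\VV}{\mathcal V}
\newcommand{\CC}{\mathcal C}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\step}[1]{\par\medskip\noindent\emph{#1}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\loss}{loss}
\title{Gap entropy and the optimal Bayes regret for arbitrary independent priors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\begin{abstract}
We determine, within absolute constant factors, the optimal Bayes regret of the $K$-armed bandit
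with unit-variance Gaussian rewards. The result holds for every finite $K$, every horizon $T$, and
all independent priors with finite first moments. When the arms share a prior, the optimal regret is
comparable to the sum of two explicit terms. One is the cost of locating a nearly optimal arm, and is
governed by a gap entropy. The other is the cost of verifying that no arm is better, and is a
finite-horizon form of the Lai--Robbins cost. When the priors differ, the optimal regret is
comparable to $T(\E\max_i\mu_i-\E\max_iY_i)$, where the law of $Y_i$ is obtained from the $i$th
prior by scalar minimizations and a convex envelope. The entropy term can dominate even with two
arms: we exhibit a fixed prior whose optimal regret has order $\log T\log\log T$.
\end{abstract}
\maketitle

\section{Introduction}

A decision maker who faces $K$ alternatives with unknown mean rewards must divide a limited number of
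trials between learning and earning. In the Bayesian form of this problem, which goes back to
Thompson \cite{Tho33}, the means $\mu_1,\ldots,\mu_K$ are drawn independently from known priors. A
policy is judged by its Bayes regret, the expected reward that it forgoes in $T$ pulls by not knowing
which arm is best. Under geometric discounting the Gittins index policy is optimal \cite{Git79}, and
Whittle \cite{Whi80} expressed its value through optimal stopping problems for the individual arms.
These results do not say how large the optimal regret is, or which features of the priors determine
it.

The size of the regret has been studied in several separate regimes. For fixed $K$ and a fixed prior
with a regular density, Lai \cite{Lai87} showed that it is asymptotic to a multiple of $\log^2T$.
Bounds of order $\sqrt{KT}$ hold for all priors on a bounded interval \cite{BL13,RVR14}, but they
ignore the shape of the prior. Atsidakou, Kveton, Katariya, Caramanis, and Sanghavi \cite{AKKCS23}
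proved finite-horizon upper bounds of order $\log T$ and $\log^2T$ with prior-dependent coefficients,
and noted that corresponding finite-horizon lower bounds were missing. With infinitely many arms, the
rate depends on the tail of the prior near its largest value \cite{BCZHS97,BP13,CH18,WAM08}. Bayati,
Hamidi, Johari, and Khosravi \cite{BHJK20} let $K$ and $T$ vary together. For the uniform prior and
Gaussian rewards, their bounds leave the optimal regret between $\min\{K,\sqrt T\}$ and
$\min\{K,\sqrt T\}\log^2T$, up to constants.

For best-arm identification, a characterization uniform in all parameters is now available. Chen and
Li \cite{CL16} conjectured that the sample complexity of an instance is the sum of a confidence term
and a term given by the \emph{gap entropy}, which measures how the difficulty is spread over dyadic
scales. After progress by Chen, Li, and Qiao \cite{CLQ17}, the conjecture was proved by Aronow,
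Kallus, and Lopatto \cite{AKL26} and, concurrently, by Yao, Zhao, and Zhou \cite{YZZ26}. That
benchmark averages over relabelings of one instance. It is thus a Bayesian quantity, for a prior
under which the optimal mean is known and only its location is uncertain.

In this paper we give a characterization of the same kind for Bayes regret under arbitrary
independent priors. The optimal mean is now random, and there is no prescribed error level: the
policy must decide, at each candidate value of the optimum and each scale, how much risk to accept.
To our knowledge, no such characterization was known even for two arms.

\subsection{Main results}
Let $K\ge2$ and $T\ge2$ be integers. The means $\mu_i$ are independent, with known laws $F_i$ on
$\mathbb R$ and $\E|\mu_i|<\infty$. Given the means, each pull of arm $i$ yields an independent
$N(\mu_i,1)$ reward. The optimal Bayes regret is
\[
 \RR_T=\inf\E\sum_{t=1}^T\Bigl(\max_i\mu_i-\mu_{I_t}\Bigr),
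\]
where $I_t$ is the arm pulled at time $t$ and the infimum is over all randomized policies. The
letters $c,C$ stand for positive absolute constants whose values may vary, and $f\asymp g$ means
$cg\le f\le Cg$. For $\Delta>0$, let $r(\Delta)$ be the integer $r$ with $2^{-r-1}<\Delta\le2^{-r}$.

We first define a \emph{search cost}. Put $k_T=\lfloor\log_4T\rfloor$. For $0\le r\le k_T$, let $G_r$
be the set of $\Delta>0$ for which $r(\Delta)$, clipped to the interval $[0,k_T]$, equals $r$. Let
$\nu$ be a finite measure on $[0,\infty)$ with finite first moment and $\nu\{0\}\ge1$; it counts arms
according to their gaps. Set
\[
 H_r=4^r\int_{G_r}\Delta\dd\nu,\qquad H=\sum_rH_r,\qquad
 \Ent(\nu)=\sum_{r:H_r>0}\frac{H_r}H\log\frac H{H_r},
\]
and
\begin{equation}\label{eq:S}
 \Ss(\nu)=\inf_{\varepsilon\ge0}
 \left\{T\varepsilon+\frac{H(1+\Ent(\nu))}{\nu[0,\varepsilon]}\right\}.
\end{equation}
Apart from the clipping, $H$ is comparable to the sum of the inverse gaps. Thus $\Ent(\nu)$ is the
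gap entropy of \cite{CL16} with weights $\Delta^{-1}$ in place of $\Delta^{-2}$.

Next we define a \emph{verification cost}. Let $\mu$ have law $F$, and let $\theta\in\mathbb R$ and
$0\le\varepsilon<\infty$. For $r\in\mathbb Z$ and $n\ge0$, put
\[
 d_r=\E\bigl[\theta-\mu;\ \mu<\theta,\ r(\max\{\theta-\mu,\varepsilon\})=r\bigr],\qquad
 A(n)=T\,\E\bigl[(\mu-\theta)e^{-n(\mu-\theta)^2};\ \mu>\theta+\varepsilon\bigr],
\]
and
\begin{equation}\label{eq:C}
 \CC(\theta,\varepsilon)=\sum_{r\in\mathbb Z}\ \min_{\max\{1,4^r\}\le n\le\infty}
 \Bigl\{d_r\min\{n,T\}+e^{-n4^{-r}}A(n)\Bigr\},\qquad \CC(\theta,\infty)=0.
\end{equation}
For $0<\gamma\le1$, define
\begin{equation}\label{eq:V}
 \VV_{F,\gamma}(\theta)=\inf_{0\le\varepsilon\le\infty}
 \Bigl\{T\,\E[\mu-\theta;\ \theta<\mu\le\theta+\varepsilon]+\gamma\,\CC(\theta,\varepsilon)\Bigr\},
 \qquad \VV_F=\VV_{F,1}.
\end{equation}
This describes one arm competing with a known mean $\theta$. Improvements of at most $\varepsilon$ are
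conceded. Each gap group receives a test of length $n$, which costs $d_r$ per sample and wrongly
discards an arm of mean $\theta+y$ with probability about $e^{-n(y^2+4^{-r})}$. When $A(n)$ is
polynomially large in $T$, the best $n$ is about $4^r\log T$, as in the theorem of Lai and Robbins
\cite{LR85}.

When all arms have the same prior $F$, write $\mu_i=Q(U_i)$, where $Q$ is nonincreasing and the $U_i$
are independent and uniform on $(0,1)$. For $0<u<1$, let
\[
 \nu_u=\delta_0+(K-1)\,\mathrm{Law}\bigl(Q(u)-Q(U_1)\mid U_1>u\bigr).
\]
This is the expected counting measure of the gaps, given that $\min_iU_i=u$.

\begin{theorem}\label{thm:common}
Suppose that $F_1=\cdots=F_K=F$. For all $K\ge2$ and $T\ge2$,
\[
 \RR_T\asymp\E\,\Ss\bigl(\nu_{\min_iU_i}\bigr)+K\,\E\,\VV_F\bigl(\max\{\mu_2,\ldots,\mu_K\}\bigr).
\]
The constants do not depend on $F$, $K$, or $T$.
\end{theorem}

The proof is in Section~\ref{sec:common}. The prior may have atoms, a singular part, or unbounded
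support, and it may depend on $K$ and $T$.

For distinct priors, the regret no longer splits into a search with known optimum and a verification
with known competitors. Take two arms with priors uniform on $\{0,1\}$ and on $\{0,1-\eta\}$. The
optimal mean then identifies an optimal arm, and the verification costs vanish as $\eta\downarrow0$,
yet the regret does not. The general answer uses the verification cost at every level $\theta$.

\begin{theorem}\label{thm:general}
There is an absolute constant $\gamma_0\in(0,1]$ with the following property. For arbitrary
$F_1,\ldots,F_K$, there are independent random variables $Y_i$ such that $\E(Y_i-\theta)^+$ is the
greatest convex minorant of
\[
 \theta\longmapsto\E(\mu_i-\theta)^+-\VV_{F_i,\gamma_0}(\theta)/T,
\]
and
\[
 \RR_T\asymp T\Bigl(\E\max_i\mu_i-\E\max_iY_i\Bigr).
\]
The constants do not depend on the priors, $K$, or $T$.
\end{theorem}

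This is proved in Section~\ref{sec:general}. In both theorems the upper bound is attained by the
Gittins index policy with discount factor $1-1/T$. We have not tried to optimize the constants.

\begin{corollary}\label{cor:examples}
Let $T\ge16$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If $K=2$ and the common prior has mass $1/2$ at $1$ and mass $2^{-j-1}$ at $1-2^{-j}$ for each
$j\ge1$, then $\RR_T\asymp\log T\log\log T$, although the verification term is $O(\log T)$.
\item If the common prior is uniform on $[0,1]$, then for every $K\ge2$,
\[
 \RR_T\asymp\min\Bigl\{K\log T\,\log(2+T/K^2),\ \sqrt{T\log T\log\log T}\Bigr\}.
\]
\end{enumerate}
\end{corollary}

The calculations are in Appendix~\ref{app:examples}. Part (ii) joins Lai's regime to the many-armed
regime and removes the gap in \cite{BHJK20} for this prior.

\subsection{Ideas of the proof}
We replace $T$ by a geometric horizon with mean $T$. Index theory then attaches to each arm a random
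variable $Z_i$ such that the optimal regret per pull is $\E\max_i\mu_i-\E\max_iZ_i$. Moreover,
$\E(\mu_i-\theta)^+-\E(Z_i-\theta)^+$ is the optimal regret per pull, $\rho_i(\theta)$, of arm $i$
against a known mean $\theta$. This is Whittle's formula \cite{Whi80} in the language of Weber's
prevailing charges \cite{Web92}. The same representation is familiar in search problems
\cite{DTW03,KWW16,Wei79}, where Scully and Doval \cite{SD24} derive global approximations from
comparisons made one alternative at a time.

\subsubsection{One arm}
A rule that quickly discards means at distance $2^{-r}$ must stop, with appreciable probability, in a
window of sample counts near $4^r$. Under one reference mean these windows are nearly disjoint, which
gives a Kraft inequality. We take this idea from \cite{AKL26,CLQ17}; it has roots in Farrell's work
\cite{Far64}. Our version holds at all reference means simultaneously, so it also measures the reward
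lost by discarding good arms. The matching search rule allocates its error in proportion to $H_r$, as
in \cite{AKL26,CL16}.

\subsubsection{Distinct priors}
It is not enough to know each $\rho_i$ within a constant factor. Halving every $\rho_i$ amounts to
disclosing each mean with probability $1/2$, which makes the regret exponentially small when many arms
tie for the optimum. We therefore prove bounds in which the conceded reward in \eqref{eq:V} has
coefficient exactly one, by comparing an arbitrary rule with a random choice of $\varepsilon$. The
remaining constant is absorbed by a game in which only a bounded expected number of means is
disclosed.

\subsubsection{A common prior}
Here the regret is a weighted average of a function $L(p)$, the regret of one arm that must receive a
fraction $p$ of the pulls. Both lower bounds follow quickly. For the upper bound, consider an interval
on which $L$ is large but the verification cost is mostly small. Convex duality shows that the prior
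looks like two atoms on this interval, and separating two atoms is a search problem. A good-$\lambda$
inequality, in the manner of Burkholder and Gundy \cite{BG70}, combines these local estimates without
a logarithmic loss.

\section{Stopping rules for one arm}\label{sec:rules}

Put $\beta=1-1/T$, and let $G\ge1$ be independent of everything else, with $\Pp(G>n)=\beta^n$. A
\emph{rule} is a possibly randomized stopping time $\tau\in\{0,1,\ldots,\infty\}$ for the samples of
one arm. Write $\Pp_x$ for their law when the mean is $x$, and define
\[
 b(x)=\Pp_x(\tau\ge G),\qquad a(x)=1-b(x)=\E_x\beta^\tau .
\]
These functions are continuous. Since $Tb(x)=\E_x\sum_{n=1}^\tau\beta^{n-1}$ and $\beta^{T-1}\ge1/e$,
for all $x,x'$,
\begin{equation}\label{eq:profile}
 \frac{\E_x(\tau\wedge T)}e\le Tb(x)\le\E_x(\tau\wedge T),\qquad
 a(x)\ge\frac{\Pp_x(\tau<T)}e,\qquad b(x')\le\Pp(\tau\ge1)\le Tb(x).
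\end{equation}
The \emph{concatenation} of two rules runs the second on fresh samples after the first has stopped. It
has $a=a_1a_2$ and $b\le b_1+b_2$. The minimum of two rules, run on the same samples, has
$b\le\min\{b_1,b_2\}$ and $a\le a_1+a_2$. A rule is \emph{monotone} if $b$ is nondecreasing.

\subsection{Threshold tests}
For $N\ge1$ and $h\in\mathbb R$, let $\tau(N,h)$ be the first integer $n\ge N$ at which the average of
the first $n$ samples is at most $h$. Raising all samples can only delay this time, so any minimum of
such tests is monotone.

\begin{lemma}\label{lem:test}
If $x>h$, then $\Pp_x(\tau(N,h)<\infty)\le e^{-N(x-h)^2/2}$. If $x\le h-N^{-1/2}$, then
$\E_x\tau(N,h)\le5N$.
\end{lemma}
\begin{proof}
With $s=x-h>0$, the martingale $\exp(-s\sum_{j\le n}(X_j-x)-ns^2/2)$ is at least $e^{Ns^2/2}$ when the
test stops. The first claim follows from the maximal inequality. For the second, sum the bounds
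$\Pp_x(\tau(N,h)>n)\le e^{-n/(2N)}$ over $n\ge N$.
\end{proof}

\subsection{Inequalities for arbitrary rules}
If an event $E$ is determined by the first $n$ samples and the randomization, the Cauchy--Schwarz
inequality applied to the likelihood ratio gives
\begin{equation}\label{eq:change}
 \Pp_{x'}(E)\ge e^{-n(x-x')^2}\Pp_x(E)^2 .
\end{equation}
Call a family $(n_r)$ \emph{admissible} if $\max\{1,4^r\}\le n_r\le\infty$ for every $r$.

\begin{lemma}\label{lem:kraft}
Let $\tau$ be a rule, let $D\subseteq\mathbb Z$, and suppose that $|x_r-x|\le2^{1-r}$ for $r\in D$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If $t\in\{0,\ldots,T\}$ and $\Pp_x(\tau\ge t)\ge1/2$, there is an admissible family with
\[
 n_r\wedge t\le CTb(x_r),\qquad
 \sum_{r\in D}e^{-n_r(y^2+4^{-r})}\le a(x+y)\quad\text{for all }y\in\mathbb R .
\]
\item If $b(x)\ge s>0$, there is an admissible family with
\[
 n_r\wedge T\le CTb(x_r)/s,\qquad \sum_{r\in D}e^{-n_r4^{-r}}\le1 .
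\]
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), take $n_r=\infty$ if $t=0$. Otherwise put $p_0=e^{-4}/4$ and $k=t\wedge\max\{1,4^r\}$. The
event $\{\tau\ge k\}$ is determined by $k-1\le4^r$ samples, so \eqref{eq:change} gives
$\Pp_{x_r}(\tau\ge k)\ge p_0$. Hence
\[
 m_r=2\E_{x_r}(\tau\wedge T)/p_0\qquad\text{satisfies}\qquad 2k\le m_r\le CTb(x_r).
\]
Let $D'=\{r\in D:m_r<t\}$, and set $n_r=\infty$ outside $D'$. For $r\in D'$ we have $k=\max\{1,4^r\}$.
By Markov's inequality, $E_r=\{4^r\le\tau\le m_r\}$ has $\Pp_{x_r}(E_r)\ge p_0/2$. A second use of
\eqref{eq:change} gives
\[
 \Pp_{x+y}(E_r)\ge\tfrac14p_0^2\,e^{-8m_r(y^2+4^{-r})} .
\]
On every sample path,
\[
 \sum_{r\in D'}e^{-m_r4^{-r}}\mathbf 1_{E_r}
 \le\mathbf 1_{\{\tau<T\}}\sum_{r:4^r\le\tau}e^{-\tau4^{-r}}
 \le\mathbf 1_{\{\tau<T\}}\sum_{j\ge0}e^{-4^j}\le\mathbf 1_{\{\tau<T\}} .
\]
Taking expectations under $\Pp_{x+y}$ and using \eqref{eq:profile}, we obtain
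\[
 \sum_{r\in D'}e^{-9m_r(y^2+4^{-r})}\le4ep_0^{-2}\,a(x+y).
\]
Since $m_r4^{-r}\ge1$ on $D'$, the choice $n_r=(9+\log(4ep_0^{-2}))m_r$ proves (i).

For (ii), concatenate $\lceil2/s\rceil$ copies of $\tau$. This multiplies $b$ by at most $3/s$ and
gives $a(x)\le e^{-2}$. By \eqref{eq:profile}, part (i) applies to the new rule with $t=T$. Take $y=0$.
\end{proof}

The next lemma bounds the combined benefit of retaining arms with small probability at many scales.

\begin{lemma}\label{lem:sum}
Let $D\subseteq\{0,\ldots,k_T\}$ and suppose that $|x_k-x|\le2^{1-k}$ for $k\in D$. Every rule
satisfies $\sum_{k\in D}4^kb(x_k)\le CTb(x)$.
\end{lemma}
\begin{proof}
Realize the samples as the increments of $W_t+xt$, where $W$ is a standard Brownian motion under
$\Pp_x$. Fix $k$, and put $n=4^k$ and $\delta=x_k-x$. Let $\zeta$ be the first time at which the
likelihood ratio $\exp(\delta W_t-\delta^2t/2)$ equals $e$. The event
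$\{\tau\ge G\wedge n\}\cup\{\zeta\le\tau\wedge G\wedge n\}$ contains $\{\tau\ge G\}$. Given $G$, it is
determined by time $\zeta\wedge\tau\wedge G\wedge n$, when the likelihood ratio is at most $e$. Thus
\[
 b(x_k)\le e\bigl[b(x)+\Pp_x(\tau\ge n)+\Pp_x(\zeta\le\tau\wedge n)\bigr].
\]
At time $\zeta$ we have $|W_\zeta|\ge1/|\delta|\ge\sqrt n/2$. The Burkholder--Davis--Gundy inequality
gives $\E_x\sup_{t\le\tau\wedge n}W_t^4\le C\E_x(\tau\wedge n)^2$. By Markov's inequality,
\[
 4^kb(x_k)\le e4^kb(x)+C4^{-k}\E_x(\tau\wedge4^k)^2 .
\]
Now sum over $k\le k_T$, using $\sum_k4^{-k}(\tau\wedge4^k)^2\le3(\tau\wedge T)$ and
\eqref{eq:profile}.
\end{proof}

\section{The search and verification costs}\label{sec:costs}

We now show that \eqref{eq:S} and \eqref{eq:V} describe two optimal stopping problems.

\subsection{The search cost}
Fix $m\in\mathbb R$. In integrals against $\nu$, the function $b$ is evaluated at $m-\Delta$.

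\begin{proposition}\label{prop:search}
Every rule satisfies $T\int\Delta b\dd\nu\ge c\,\Ss(\nu)\int b\dd\nu$. Some monotone rule with
$b(m)\ge1/2$ satisfies $T\int\Delta b\dd\nu\le C\,\Ss(\nu)\int b\dd\nu$.
\end{proposition}
\begin{proof}
\step{Step 1: The construction.}
If $H=0$, take $\tau=\infty$. Otherwise $\Ss(\nu)>0$, and we choose $\varepsilon$ attaining
\eqref{eq:S} within a factor of two. Take the minimum of the tests
\[
 \tau\bigl(128\cdot4^r\log(2H/H_r),\ m-\varepsilon-2^{-r-3}\bigr),\qquad r<k_T,\quad H_r>0 .
\]
By Lemma~\ref{lem:test}, test $r$ stops an arm with $\Delta\le\varepsilon$ with probability at most
$H_r/(2H)$. Hence $b\ge1/2$ on $[m-\varepsilon,m]$, and $\int b\dd\nu\ge\nu[0,\varepsilon]/2$. For
$r<k_T$, an arm with $\Delta\in G_r$ and $\Delta\ge2\varepsilon$ lies at least $2^{-r-3}$ below
threshold $r$, so it has $Tb\le C4^r\log(2H/H_r)$. On $G_{k_T}$ we use $Tb\le4^{k_T+1}$. Therefore
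\[
 T\int\Delta b\dd\nu\le2T\varepsilon\int b\dd\nu+CH(1+\Ent(\nu))\le C\,\Ss(\nu)\int b\dd\nu .
\]

\step{Step 2: The lower bound.}
Assume that $\int b\dd\nu>0$, and put $\varepsilon=2\int\Delta b\dd\nu/\int b\dd\nu$. Let $s=b(x)$ be
the maximum of $b$ on $[m-\varepsilon,m]$. Markov's inequality gives
$\int b\dd\nu\le2s\,\nu[0,\varepsilon]$, so
\begin{equation}\label{eq:search-markov}
 \frac Ts\int\Delta b\dd\nu\le T\varepsilon\,\nu[0,\varepsilon].
\end{equation}
We assign a number $\alpha_r\ge1$ to each group with $H_r>0$. Set $\alpha_0=1$. By \eqref{eq:profile},
$H_0\le(T/s)\int\Delta b\dd\nu$.

For each $r\ge1$ with $2^{-r}\ge\varepsilon$, choose $x_r\in m-G_r$ such that
$b(x_r)\int_{G_r}\Delta\dd\nu\le\int_{G_r}\Delta b\dd\nu$. Apply Lemma~\ref{lem:kraft}(ii), and set
$\alpha_r=4^{-r}(n_r\wedge T)$. Then
\[
 H_r\alpha_r\le C\frac Ts\int_{G_r}\Delta b\dd\nu,\qquad
 e^{-\alpha_r}\le e^{-n_r4^{-r}}+e^{-T4^{-r}} .
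\]
Give the remaining groups the values $\alpha_r=1,2,3,\ldots$ in increasing order of $r$. They have
$2^{-r}<\varepsilon$ and $H_r\le T2^{-r}\nu[0,\varepsilon]$.

Together with \eqref{eq:search-markov}, these estimates give
$\sum_rH_r\alpha_r\le CT\varepsilon\,\nu[0,\varepsilon]$ and $\sum_re^{-\alpha_r}\le4$. By Gibbs's
inequality, $H\Ent(\nu)\le\sum_rH_r\alpha_r+H\log4$. It follows that
$H(1+\Ent(\nu))\le CT\varepsilon\,\nu[0,\varepsilon]$, and so $\Ss(\nu)\le CT\varepsilon$.
\end{proof}

\subsection{The verification cost}
Let $\mu$ have law $F$. For a rule $\tau$ and a level $\theta$, define
\[
 \loss_\theta(\tau)=\E\bigl[(\theta-\mu)^+b(\mu)+(\mu-\theta)^+a(\mu)\bigr]
 =\E(\mu-\theta)^+-\E[(\mu-\theta)b(\mu)],
\]
and let $\rho(\theta)=\inf_\tau\loss_\theta(\tau)$.

\begin{proposition}\label{prop:verify}
\leavevmode
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item For all $\theta$, $\varepsilon\in[0,\infty]$, and $\gamma\in(0,1]$, there is a rule with
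\[
 T\,\E[(\theta-\mu)^+b(\mu)]\le C\log(e/\gamma)\,\CC(\theta,\varepsilon),\qquad
 T\,\E[(\mu-\theta)a(\mu);\ \mu>\theta+\varepsilon]\le\gamma\,\CC(\theta,\varepsilon).
\]
\item There is an absolute constant $\gamma_0\in(0,1]$ such that
$T\rho(\theta)\ge\VV_{F,\gamma_0}(\theta)$ for all $\theta$.
\end{enumerate}
In particular, $T\rho(\theta)\asymp\VV_F(\theta)$.
\end{proposition}
\begin{proof}[Proof of (i)]
If $\varepsilon=\infty$, take $\tau=0$. Otherwise let $n_r$ attain the minima in \eqref{eq:C}. Take the
minimum of the tests $\tau(128\log(e/\gamma)n_r,h_r)$ over all $r$ with $d_r>0$ and $n_r<\infty$. Here
$h_r=\theta+\varepsilon/2$ if $\varepsilon>0$ and $r=r(\varepsilon)$, and $h_r=\theta-2^{-r-2}$
otherwise.

Every mean counted in $d_r$ lies at least $2^{-r-2}$ below $h_r$. Lemma~\ref{lem:test} and
\eqref{eq:profile} therefore give the first bound. If $y>\varepsilon$, then
$(\theta+y-h_r)^2\ge(y^2+4^{-r})/64$. Since $n_r4^{-r}\ge1$, test $r$ stops an arm of mean $\theta+y$
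with probability at most $\gamma e^{-n_r(y^2+4^{-r})}$. Summing over $r$ gives the second bound.
\end{proof}

\begin{proof}[Proof of (ii)]
By translation, assume that $\theta=0$. Fix a rule and put $B=T\,\E[|\mu|b(\mu);\ \mu<0]$. Write
$d_r^0$ for the value of $d_r$ at $\varepsilon=0$, and let $D=\{r:d_r^0>0\}$. For $r\in D$, choose
$x_r<0$ with $r(|x_r|)=r$ at which $b$ is at most its $|\mu|$-weighted average over that group. Then
$\ell_r=Tb(x_r)$ satisfies
\begin{equation}\label{eq:ell}
 \sum_{r\in D}d_r^0\ell_r\le B .
\end{equation}
We compare the rule with a random choice of $\varepsilon$. For $j\ge2$, let
\[
 \varepsilon_j=\inf\{y>0:b(y)\ge2^{-j}\}\in[0,\infty],
\]
and let $J$ be independent with $\Pp(J=j)=2^{1-j}$. Indices with $\varepsilon_j=\infty$ have
$\CC(0,\varepsilon_j)=0$ and are omitted in Steps 1--3. For the others, $b(\varepsilon_j)\ge2^{-j}$ by
continuity. Put $k_j=r(\varepsilon_j)$, with $r(0)=\infty$. The sequence $k_j$ is nondecreasing.
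Passing from $\varepsilon=0$ to $\varepsilon_j$ leaves the groups $r<k_j$ unchanged and merges all the
others into group $k_j$.

\step{Step 1: Lengths that do not depend on $j$.}
Let $t$ be the largest integer in $\{0,\ldots,T\}$ with $\Pp_0(\tau\ge t)\ge1/2$. Let $(n_r)$ be given
by Lemma~\ref{lem:kraft}(i) with $x=0$. Put $m_r=n_r$ if $t=T$, and $m_r=n_r\wedge t$ if $t<T$. In both
cases $m_r\wedge T\le C\ell_r$. If $t<T$, then $\Pp_0(\tau\le t)>1/2$, so \eqref{eq:change} and
\eqref{eq:profile} give $e^{-ty^2}\le4e\,a(y)$. Consequently, whenever $0\le q_r\le1$ and
$\sum_rq_r\le2$,
\begin{equation}\label{eq:weighted}
 \sum_{r\in D}q_re^{-m_r(y^2+4^{-r})}\le Ca(y)\qquad(y>0).
\end{equation}

\step{Step 2: Lengths for $\varepsilon_j$.}
Apply Lemma~\ref{lem:kraft}(ii) with $x=\varepsilon_j$ and $s=2^{-j}$ to the groups $r\in D$ with
$r<k_j$. This gives admissible $n^j_r$ with
\[
 n_r^j\wedge T\le C2^j\ell_r,\qquad \sum_{r<k_j}e^{-n_r^j4^{-r}}\le1 .
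\]
Let $i(r)$ be the least $j$ with $r<k_j$, if there is one. In \eqref{eq:C} with
$\varepsilon=\varepsilon_j$, use the lengths
\[
 n_{j,r}=m_r+(1+j-i(r))\,n_r^{i(r)}\quad(r<k_j),\qquad
 n_{j,k_j}=\inf_{r\in D,\,r\ge k_j}m_r+\max\{1,4^{k_j}\},
\]
and give empty groups length $\infty$. Let $\Psi_j(y)=\sum_re^{-n_{j,r}(y^2+4^{-r})}$. Then
\begin{equation}\label{eq:Cj}
 \CC(0,\varepsilon_j)\le\sum_{r\in D}d_r^0\,(n_{j,r\wedge k_j}\wedge T)
 +T\,\E[\mu\Psi_j(\mu);\ \mu>\varepsilon_j].
\end{equation}
Since $n_r^{i(r)}4^{-r}\ge1$, the weights $q_r=\exp\bigl(-(1+j-i(r))n_r^{i(r)}4^{-r}\bigr)$, $r<k_j$,
have sum at most $\sum_{i\le j}e^{-(j-i)}<2$. Thus \eqref{eq:weighted} bounds the terms of $\Psi_j$
with $r<k_j$. The term $r=k_j$ is at most $\sup_{r\in D}e^{-m_r(y^2+4^{-r})}$, to which
\eqref{eq:weighted} also applies. Hence
\begin{equation}\label{eq:Psi}
 \Psi_j(y)\le Ca(y)\qquad(y>0).
\end{equation}

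\step{Step 3: The average sampling cost.}
For each $r\in D$,
\[
 \sum_j2^{-j}(n_{j,r\wedge k_j}\wedge T)
 \le C\ell_r+C\ell_r\sum_{j\ge i(r)}(1+j-i(r))2^{i(r)-j}
 +\sum_{j:k_j\le r}2^{-j}\bigl(\max\{1,4^{k_j}\}\wedge T\bigr).
\]
We claim that the last sum is at most $C\ell_r$. Over any set of indices, $\sum2^{-j}$ is at most
$2b(\varepsilon_{j'})$, where $j'$ is the least index in the set. The indices with $k_j<0$ therefore
contribute at most $2\ell_r$, by \eqref{eq:profile}. Sort the others according to $k=k_j\wedge k_T$.
Those with a given $k$ contribute at most $8\cdot4^kb(\varepsilon_{j'})$, and
$|\varepsilon_{j'}-x_r|\le2^{1-k}$. Lemma~\ref{lem:sum} with $x=x_r$ proves the claim.

\step{Step 4: The conceded reward.}
Let $\pi(y)=\Pp(\varepsilon_J<y)$ for $y>0$. By Step 3, \eqref{eq:ell}, \eqref{eq:Cj}, and
\eqref{eq:Psi}, a sufficiently small absolute constant $\gamma_0$ satisfies
\[
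 \gamma_0\,\E\,\CC(0,\varepsilon_J)\le B+\tfrac12T\,\E[\mu\,\pi(\mu)a(\mu);\ \mu>0].
\]
Averaging the expression in \eqref{eq:V} over $\varepsilon=\varepsilon_J$ gives
\[
 \VV_{F,\gamma_0}(0)\le B+T\,\E\bigl[\mu\bigl(1-\pi(\mu)+\tfrac12\pi(\mu)a(\mu)\bigr);\ \mu>0\bigr].
\]
If $2^{-j}<b(y)$, then $\varepsilon_j<y$ by continuity. Since $\Pp(J\ge j)=\min\{1,2^{2-j}\}$, it
follows that $\pi\ge\min\{1,2b\}$. The quantity $1-\pi+\pi a/2$ decreases in $\pi$. It equals $a/2$ at
$\pi=1$, and it equals $1-2b+ab\le a$ at $\pi=2b$. Thus it is at most $a$, and
$\VV_{F,\gamma_0}(0)\le T\loss_0(\tau)$.

The final assertion of the proposition follows from (i) with $\gamma=1$ and from
$\VV_{F,\gamma_0}\ge\gamma_0\VV_F$.
\end{proof}

\section{Independent priors}\label{sec:general}

\subsection{The index representation}
Let $\varrho$ be the infimum over policies of $\E[\max_i\mu_i-\mu_{I_G}]$. Then $T\varrho$ is the
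optimal regret with discount factor $\beta$. Discarding the terms after time $T$, and conversely
restarting a policy every $T$ pulls, gives
\begin{equation}\label{eq:discount}
 \RR_T/e\le T\varrho\le\RR_T/(1-\beta^T)\le2\RR_T .
\end{equation}

We use the index theorem in the following form; see \cite{Git79,Web92} and
\cite[section 35.4]{LS20}. Consider independent arms with integrable means, whose observations are
i.i.d.\ given the mean, and fix a discount factor. Let $g_n$ be the Gittins index of an arm after $n$
observations. For each $\theta$, the rule $\inf\{n\ge0:g_n\le\theta\}$ maximizes
$\E[(\mu-\theta)b(\mu)]$. Any policy that always pulls an arm of largest index is optimal for the
discounted problem.

The next lemma is a version of Whittle's formula, and holds in the same generality. Give each arm its
own copy $G^{(i)}$ of $G$ and an independent uniform variable $\xi_i$. Let $Z_i$ be the minimum of its
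indices $g_n$ over $0\le n<G^{(i)}$.

\begin{lemma}\label{lem:whittle}
We have $\E[\mu_i\mid Z_i]=Z_i$ and $\E(Z_i-\theta)^+=\E(\mu_i-\theta)^+-\rho_i(\theta)$. If $I$
maximizes $(Z_i,\xi_i)$ in lexicographic order, then
\[
 \varrho=\E\bigl[\max_i\mu_i-\mu_I\bigr]=\E\max_i\mu_i-\E\max_iZ_i .
\]
\end{lemma}
\begin{proof}
Omit the subscript $i$. The function $\varphi(\theta)=\sup_\tau\E[(\mu-\theta)b(\mu)]$ is a supremum of
affine functions, and it equals $\E[\mu-\theta;\ Z>\theta]$ by the index theorem. Hence
$-\Pp(Z>\theta)$ is a subgradient at $\theta$. Since $\varphi(\theta)\to0$ as $\theta\to\infty$, we get
$\varphi(\theta)=\E(Z-\theta)^+$. Thus $\E[\mu;\ Z>\theta]=\E[Z;\ Z>\theta]$ for all $\theta$, which
gives $\E[\mu\mid Z]=Z$.

End the game when some arm $i$ is pulled for the $G^{(i)}$th time. Each pull then ends the game with
probability $1/T$, as required. Call the running minimum of an arm's index its charge, and always pull
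the arm with the largest pair (charge, $\xi_i$). An arm is left only when its charge has just
decreased. Every idle arm therefore has index equal to its charge, so this is an index policy. Arm $j$
has charge $Z_j$ before its $G^{(j)}$th pull, while the charge of arm $I$ is at least $Z_I$ throughout
the game. So the last arm pulled is $I$. By independence, $\E\mu_I=\E Z_I$.
\end{proof}

\subsection{A game with disclosures}
Fix $\chi\in(0,1)$ and modify the game as follows. Each pull independently produces a signal with
probability $1/T$. With probability $\chi$ the signal ends the game. Otherwise it discloses the mean of
the arm just pulled, and play continues. This is a bandit with discount factor $1-\chi/T$ and richer
observations, so Lemma~\ref{lem:whittle} applies to it. Denote the corresponding quantities by
$\varrho'$ and $Z_i'$.

\begin{lemma}\label{lem:disclose}
We have $\varrho'\ge\chi\varrho$. For every rule of the original game and every $\theta$,
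\[
 \E(Z_i'-\theta)^+\ge\E(\mu_i-\theta)^+
 -\E\bigl[\chi(\theta-\mu_i)^+b(\mu_i)+(\mu_i-\theta)^+a(\mu_i)\bigr].
\]
\end{lemma}
\begin{proof}
Until the first signal, a policy in the modified game is a policy in the original one. That signal
arrives at a time distributed as $G$, and it ends the game with probability $\chi$, independently of
everything else. This proves the first claim.

For the second, follow the given rule until the first signal. After a disclosure, continue forever if
$\mu_i>\theta$, and stop otherwise. Given $\mu_i$, the arm is still being pulled when the game ends
with probability $b(\mu_i)$ if $\mu_i>\theta$, and with probability $\chi b(\mu_i)$ otherwise. Now apply
Lemma~\ref{lem:whittle}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $\gamma_0$ be as in Proposition~\ref{prop:verify}(ii), and put
$f_i(\theta)=\E(\mu_i-\theta)^+-\VV_{F_i,\gamma_0}(\theta)/T$. That proposition and
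Lemma~\ref{lem:whittle} give $\E(Z_i-\theta)^+\le f_i(\theta)$.

Choose an absolute constant $\chi$ such that $\chi C\log(2e/\gamma_0)\le\gamma_0/2$, where $C$ is the
constant in Proposition~\ref{prop:verify}(i). Insert the rules of that part, with $\gamma=\gamma_0/2$,
into Lemma~\ref{lem:disclose}, and optimize over $\varepsilon$. This gives
$f_i(\theta)\le\E(Z_i'-\theta)^+$. The greatest convex minorant $\widehat f_i$ of $f_i$ therefore
satisfies
\[
 \E(Z_i-\theta)^+\le\widehat f_i(\theta)\le\E(Z'_i-\theta)^+ .
\]
It follows that $\widehat f_i(\theta)\to0$ as $\theta\to\infty$ and
$\widehat f_i(\theta)+\theta\to\E\mu_i$ as $\theta\to-\infty$. Hence
$\widehat f_i(\theta)=\E(Y_i-\theta)^+$ for an integrable $Y_i$.

Since $\max\{y,\theta\}=\theta+(y-\theta)^+$, we may replace the variables one at a time, conditioning
on the maximum of the others. This yields $\E\max_iZ_i\le\E\max_iY_i\le\E\max_iZ_i'$. Consequently,
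\[
 \chi\varrho\le\varrho'\le\E\max_i\mu_i-\E\max_iY_i\le\varrho,
\]
and \eqref{eq:discount} completes the proof.
\end{proof}

\section{A common prior}\label{sec:common}

Throughout this section $F_1=\cdots=F_K=F$. We regard $a$ and $b$ as functions of the quantile, writing
$b(v)$ for $b(Q(v))$. For a monotone rule, $b(v)$ is thus nonincreasing. Integrals with no measure
indicated are Lebesgue integrals, over $(0,1)$ unless limits are shown. Put
\[
 w(p)=K(K-1)(1-p)^{K-2},\quad \kappa(u)=\frac{1-u}{K-1},\quad
 \sigma(u)=\frac{\Ss(\nu_u)}T,\quad s(u)=\kappa(u)\sigma(u).
\]
Let $\omega$ be the measure with density $w$. The function $w$ is nonincreasing, and $w/K$ is the
density of $\min\{U_2,\ldots,U_K\}$. Moreover,
\begin{equation}\label{eq:tail}
 \omega(u,1)=w(u)\kappa(u)=K(1-u)^{K-1}
\end{equation}
is the density of $\min_iU_i$. By \eqref{eq:discount} and Proposition~\ref{prop:verify},
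Theorem~\ref{thm:common} reduces to the following statement, which occupies the rest of the section.

\begin{proposition}\label{prop:common}
We have $\varrho\asymp\int\bigl(s(p)+\rho(Q(p))\bigr)\dd\omega(p)$.
\end{proposition}

\subsection{Quantiles and duality}
Let $z$ be the nonincreasing quantile function of $Z$, and put $L(p)=\int_0^p(Q-z)$. This function is
continuous, with $L(0)=L(1)=0$. Lemma~\ref{lem:whittle} and integration by parts give
\begin{equation}\label{eq:L}
 \varrho=\int K(1-p)^{K-1}\bigl(Q(p)-z(p)\bigr)\dd p=\int L\dd\omega .
\end{equation}
Since $\E(Z-\theta)^+=\max_q\int_0^q(z-\theta)$, the same lemma gives
\begin{equation}\label{eq:dual}
 \rho(\theta)=\min_{0\le q\le1}\{L(q)+\Gamma(q,\theta)\},\qquad
 \Gamma(q,\theta)=\int_0^q(\theta-Q)^++\int_q^1(Q-\theta)^+ .
\end{equation}
Every minimizer $q$ has $z\ge\theta$ on $(0,q)$, and $q=p$ is a minimizer when $\theta=z(p)$.

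Define the rank $\pi(g,\xi)=\Pp(Z>g)+(1-\xi)\Pp(Z=g)$. Then $\Pi=\pi(Z,\xi)$ is uniform, and $Z=z(\Pi)$
almost surely. Let $\tau_p$ be the first $n$ with $\pi(g_n,\xi)\ge p$, and write $a_p,b_p$ for its
functions $a,b$. We have $\{\tau_p\ge G\}=\{\Pi<p\}$ and $\E[\mu;\ \Pi<p]=\int_0^pz$. Therefore
\begin{equation}\label{eq:taup}
 \int b_p=p,\qquad \loss_{Q(p)}(\tau_p)=L(p),\qquad \loss_{z(p)}(\tau_p)=\rho(z(p)).
\end{equation}
In particular, $L\ge0$.

\subsection{The lower bound}
Taking $q=p$ in \eqref{eq:dual} gives $\rho(Q(p))\le L(p)$. By \eqref{eq:L},
$\varrho\ge\int\rho(Q(p))\dd\omega(p)$.

For the search term, condition on $U_1=u=\min_iU_i$. The arms remain independent, and the expected
number of arms with $\Pi_i<p$ is $\int b_p\dd\nu_u$, in the notation of Proposition~\ref{prop:search}
with $m=Q(u)$. The rank $\Pi$ depends on finitely many samples, so its law given the mean is absolutely
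continuous with respect to its unconditional law. The expected number is therefore continuous in $p$,
and we choose $p$ to make it $1/2$.

If arm $j$ is the only arm with $\Pi_j<p$, then $I=j$ in Lemma~\ref{lem:whittle}. For each $j$, the
other arms all have rank at least $p$ with probability at least $1/2$, independently of arm $j$. Hence
\[
 \E\bigl[\max_i\mu_i-\mu_I\bigm|U_1=u=\min_iU_i\bigr]
 \ge\frac12\int\Delta\,b_p\dd\nu_u\ge c\,\sigma(u),
\]
by Proposition~\ref{prop:search}. Integrating against \eqref{eq:tail} gives
$\varrho\ge c\int s\dd\omega$.

\subsection{Two uses of the search rule}
For each $u$, Proposition~\ref{prop:search} gives a monotone rule whose function $b^u$ satisfies
\begin{equation}\label{eq:bu}
 b^u(u)\ge\frac12,\qquad
 \int_u^1(Q(u)-Q)\,b^u\le C\sigma(u)\Bigl(\kappa(u)+\int_u^1b^u\Bigr).
\end{equation}
The first consequence is a bound on how fast $L$ can increase.

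\begin{lemma}\label{lem:rise}
For $v<u$, we have $Q(u)-z(v)\le C\sigma(u)\bigl(1+\kappa(u)/(u-v)\bigr)$.
\end{lemma}
\begin{proof}
By \eqref{eq:taup}, concatenating $\tau_v$ with the search rule cannot reduce the loss at level $z(v)$.
Thus $\int(Q-z(v))a_vb^u\le0$, and so
\[
 (Q(u)-z(v))\int a_vb^u\le\int(Q(u)-Q)\,a_vb^u\le\int_u^1(Q(u)-Q)\,b^u .
\]
Since $0\le a_v\le1$, $\int a_v=1-v$, and $b^u$ is nonincreasing,
\[
 \int a_vb^u\ge\int_v^1b^u\ge\frac{u-v}2+\int_u^1b^u .
\]
Combine these inequalities with \eqref{eq:bu}.
\end{proof}

The second consequence is a rule that retains good arms while spending little time on the others. For
$u<p$, let $h(u,p)$ be the infimum of $\int_p^1b$ over monotone rules with $b(u)\ge1/2$. Define
\[
 M(p)=\int_0^p(Q(u)-Q(p))\min\Bigl\{1,\frac{h(u,p)^2}{(p-u)^2}\Bigr\}\dd u .
\]

\begin{lemma}\label{lem:budget}
We have $\int M\dd\omega\le C\int s\dd\omega$. If $0<\alpha<p<1$ and $\eta\ge(p-\alpha)/32$, there is a
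monotone rule with
\[
 \int_p^1b\le\eta,\qquad \int_\alpha^p(Q-Q(p))\,a\le CM(p).
\]
\end{lemma}
\begin{proof}
Fix $u$, and put $f(p)=\int_p^1b^u$ and $\Lambda=\kappa(u)+f(u)$. For $p>u$ we have $h(u,p)\le f(p)$,
and \eqref{eq:bu} gives $(Q(u)-Q(p))f(p)\le C\sigma(u)\Lambda$. Let $x_0>0$ solve $x_0=f(u+x_0)$. Since
$f$ is $1$-Lipschitz, $x_0\ge f(u)/2$. Considering $x\le x_0$ and $x>x_0$ separately, and using that $Q$
and $f$ are nonincreasing, we obtain
\[
 (Q(u)-Q(u+x))\min\Bigl\{1,\frac{f(u+x)^2}{x^2}\Bigr\}
 \le C\sigma(u)\Lambda\min\Bigl\{\frac1{x_0},\frac{x_0}{x^2}\Bigr\}.
\]
By \eqref{eq:tail} and the monotonicity of $w$, the integral of the right side against $w(u+x)\dd x$ is
at most $C\sigma(u)\Lambda\,w(u)\min\{2,\kappa(u)/x_0\}$. Either $\Lambda\le2\kappa(u)$ or
$x_0\ge\Lambda/4$. In both cases this is at most $Cs(u)w(u)$. Integrating over $u$ proves the first
claim.

For the second, we may assume that $M(p)>0$; otherwise $Q=Q(p)$ on $(0,p)$, and $\tau=0$ suffices. For
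$i\ge1$, let $S_i=\{u<p:h(u,p)<2^{-i-2}\eta\}$. By \eqref{eq:profile}, $h(u,p)\ge(1-p)/(2T)$, so only
finitely many $S_i$ are nonempty. In each of them choose a point $u_i$, and a monotone rule with
$b(u_i)\ge1/2$ and $\int_p^1b\le2^{-i-2}\eta$. Concatenate $2i$ copies of the $i$th rule, for all $i$.

The resulting rule is monotone. It has $\int_p^1b\le\eta$, and $a\le4^{-i}$ on $(0,u_i]$. Hence
$a(u)\le\min\{1,(8h(u,p)/\eta)^2\}$ for all $u<p$ outside $\bigcup_iS_i\setminus(0,u_i]$. Taking each
$u_i$ close to $\sup S_i$ makes the integral of $Q-Q(p)$ over that exceptional set at most $M(p)$.
Finally, $\eta\ge(p-u)/32$ for $u\in(\alpha,p)$.
\end{proof}

\subsection{The upper bound}
Put $E(p)=\rho(Q(p))+s(p)+M(p)$.

\begin{lemma}\label{lem:good}
There is an absolute constant $c_1\in(0,1)$ such that, for every $\lambda>0$,
\[
 \omega\{L>4\lambda\}\le\tfrac18\,\omega\{L>\lambda\}+32\,\omega\{E>c_1\lambda\}.
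\]
\end{lemma}
\begin{proof}
It suffices to prove the inequality within one component $J=(\alpha,\alpha')$ of $\{L>\lambda\}$. Here
$0<\alpha<\alpha'<1$ and $L(\alpha)=\lambda$. Divide $J$ into consecutive intervals
$J_1,\ldots,J_{32}$ of equal $\omega$-measure. If $E>c_1\lambda$ throughout some $J_i$, the inequality
is immediate. Otherwise choose $u_i\in J_i$ with $E(u_i)\le c_1\lambda$. We show that $L\le4\lambda$ on
all but four of the intervals.

\step{Step 1: Two types of points.}
Since $w$ is nonincreasing, the lengths of the $J_i$ are nondecreasing. Thus, if $v<v'$ are points of
$J$ with a whole interval $J_l$ between them, then
\begin{equation}\label{eq:separate}
 v'-v\ge(v-\alpha)/32 .
\end{equation}
For $u\in J_i$ with $i\le31$, we have $\omega(u,1)\ge\omega(J)/32\ge w(u)(u-\alpha)/32$. By
\eqref{eq:tail},
\begin{equation}\label{eq:short}
 u-\alpha\le32\kappa(u).
\end{equation}
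Let $q_i$ be a minimizer in \eqref{eq:dual} for $\theta=Q(u_i)$. Then
$L(q_i)+\Gamma(q_i,Q(u_i))\le c_1\lambda$, so $q_i\notin J$. Call $u_i$ a \emph{left point} if
$q_i\le\alpha$, and a \emph{right point} if $q_i\ge\alpha'$.

\step{Step 2: Left points.}
Let $u=u_i$ be a left point with $i\le31$, and let $p\in J_l$ with $l\le i-2$. Lemma~\ref{lem:rise}
gives
\[
 L(p)-\lambda=\int_\alpha^p(Q-Q(u))+\int_\alpha^p(Q(u)-z)
 \le\Gamma(q_i,Q(u))+C\sigma(u)(p-\alpha)\Bigl(1+\frac{\kappa(u)}{u-p}\Bigr).
\]
By \eqref{eq:separate} and \eqref{eq:short}, the last term is at most $Cs(u)$. Therefore
$L(p)\le\lambda+Cc_1\lambda$.

\step{Step 3: Right points.}
Let $u=u_i$ be a right point, and let $p\in J_l$ with $l\ge i+2$. Put $m=Q(u)$ and $\theta=z(p)$. Since
$p<q_i$, we have $\theta\ge m$. We also have $\theta<Q(\alpha)$, since otherwise $z\ge Q$ on
$(\alpha,p)$ and $L(p)\le\lambda$.

By \eqref{eq:separate}, Lemma~\ref{lem:budget} applies at the quantile $u$ with $\eta=p-u$. It gives a
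monotone rule $\tau'$ with
\[
 \int_u^1b'\le p-u,\qquad X:=\int_\alpha^u(Q-m)\,a'\le CM(u).
\]
Let $\tau''$ be an optimal rule at level $m$. Let $\tau$ be the minimum of $\tau''$ and the
concatenation of $\tau_\alpha$ with $\tau'$. Then $b\le\min\{b'',b_\alpha+b'\}$ and
$a\le a''+a_\alpha a'$. We bound the two parts of $\loss_\theta(\tau)$. First,
\begin{align*}
 \int(\theta-Q)^+b
 &\le\int_0^u(\theta-Q)^++(\theta-m)\int_u^1b'+(\theta-m)\int_u^1b_\alpha+\int_u^1(m-Q)\,b''\\
 &\le\Gamma(p,\theta)+\lambda+\int(m-Q)^+b'' .
\end{align*}
Here we used $(\theta-m)(p-u)\le\int_u^p(\theta-Q)$. We also used $\theta-m\le Q(\alpha)-Q$ on $(u,1)$,
together with $\loss_{Q(\alpha)}(\tau_\alpha)=\lambda$. Second, since $a'$ is nondecreasing,
\[
 \int(Q-\theta)^+a\le\int(Q-m)^+a''+X+\int_0^\alpha(Q-Q(\alpha))\,a_\alpha
 +(Q(\alpha)-\theta)\,a'(\alpha)\int_0^\alpha a_\alpha .
\]
By \eqref{eq:taup}, $\int_0^\alpha a_\alpha=\int_\alpha^1b_\alpha$. For every $v>\alpha$,
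\[
 (Q(\alpha)-\theta)\,a'(\alpha)\le Q(\alpha)-Q(v)+(Q(v)-m)^+a'(v).
\]
The last two terms in the preceding bound therefore sum to at most
$\loss_{Q(\alpha)}(\tau_\alpha)+X=\lambda+X$. Since $p$ is a minimizer in \eqref{eq:dual} for this
$\theta$,
\[
 L(p)+\Gamma(p,\theta)=\rho(\theta)\le\loss_\theta(\tau)\le\Gamma(p,\theta)+2\lambda+\rho(m)+2X .
\]
Thus $L(p)\le2\lambda+Cc_1\lambda$.

\step{Step 4: Counting the remaining intervals.}
Choose $c_1$ so that Steps 2 and 3 both give $L(p)\le4\lambda$. Let $i$ be the largest index at most
$31$ for which $u_i$ is a left point, with $i=0$ if there is none. Step 2 covers the intervals $J_l$
with $l\le i-2$. If $i\le30$, then $u_{i+1}$ is a right point, and Step 3 covers those with $l\ge i+3$.
At most four intervals remain, and their measure is at most $\omega(J)/8$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:common}]
The lower bound was proved above. Integrating Lemma~\ref{lem:good} over $\lambda>0$ gives
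\[
 \frac14\int L\dd\omega\le\frac18\int L\dd\omega+\frac{32}{c_1}\int E\dd\omega .
\]
By \eqref{eq:L}, $\int L\dd\omega=\varrho<\infty$, so $\varrho\le C\int E\dd\omega$. The first claim of
Lemma~\ref{lem:budget} removes the term $M$.
\end{proof}

\appendix
\section{The two examples}\label{app:examples}

We deduce Corollary~\ref{cor:examples} from Theorem~\ref{thm:common}. Write $\Lambda=\log T$ and
$U=\min_iU_i$. We always have $1+\Ent(\nu)\le C\log\Lambda$, $\E(1-U)^{-1}\le2$, and
$\Pp(U<1/2)\ge3/4$.

\subsection{The atomic prior}
Here $1\le\nu_u[0,\varepsilon]\le2$, so $\Ss(\nu_u)\asymp H(1+\Ent(\nu_u))$. For every $u$ and $r$ we
have $H_r\le C/(1-u)$. For $u<1/2$ and $1\le r\le k_T$ we have $H_r\asymp1$. The search term is
therefore of order $\Lambda\log\Lambda$.

The choice $\varepsilon=\infty$ gives $\VV_F(1)=0$. At $\theta=1-2^{-j}$ and $\varepsilon=0$, fewer
than $j$ groups are nonempty, $4^rd_r\le C$, and $A(n)\le T$. Taking $n=4^r\Lambda$ gives
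$\VV_F(\theta)\le Cj\Lambda$. The verification term is thus at most
$C\Lambda\sum_jj2^{-j}\le C\Lambda$. This proves (i).

\subsection{The uniform prior}
We have $H_r\le CK/(1-u)$ and $\nu_u[0,\varepsilon]\ge c(1+K\varepsilon)$ for $\varepsilon\le1$. If
$u<1/2$, then also $H_r\asymp K$ for $1\le r\le k_T$, and $\nu_u[0,\varepsilon]\le1+2K\varepsilon$.
Hence
\begin{equation}\label{eq:uniform-search}
 \E\,\Ss(\nu_U)\asymp\min\bigl\{K\Lambda\log\Lambda,\ \sqrt{T\Lambda\log\Lambda}\bigr\}.
\end{equation}

Let $\theta=1-p$ and $x=Tp^2$. The choice $\varepsilon=\infty$ gives $\VV_F(\theta)\le x$. At
$\varepsilon=0$, only groups $r\ge0$ occur, $d_r\le4^{-r}$, and $A(n)\le x$. Take $n=4^r\log(e+x)$ for
$r\le k_T$ and $n=\infty$ otherwise. This gives $\VV_F(\theta)\le C\Lambda\log(2+x)$. In the
verification term $p=\min\{U_2,\ldots,U_K\}$, so $\E p^2\le2/K^2$. With $N=T/K^2$, Jensen's inequality
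bounds that term by
\begin{equation}\label{eq:uniform-verify}
 CK\min\{N,\ \Lambda\log(2+N)\}.
\end{equation}
The claimed rate equals $K\min\{\Lambda\log(2+N),\sqrt{N\Lambda\log\Lambda}\}$. If
$N\ge\Lambda\log\Lambda$, it is comparable to $K\Lambda\log(2+N)$. If $N<\Lambda\log\Lambda$, it is
comparable to $K\sqrt{N\Lambda\log\Lambda}$. In both cases it dominates \eqref{eq:uniform-search} and
\eqref{eq:uniform-verify} up to a constant, which proves the upper bound.

If $N\le16\Lambda^4$, the lower bound follows from \eqref{eq:uniform-search}. Suppose that
$N>16\Lambda^4$. With probability at least $1/4$ we have $1/(4K)\le p\le1/2$, and then
$x\ge N/16\ge\Lambda^4$. It suffices to show that $\VV_F(\theta)\ge c\Lambda\log x$ for such $p$. Put
$y_0=px^{-1/4}\le p/2$. If $\varepsilon\ge y_0$, the conceded reward in \eqref{eq:V} is at least
$\sqrt x/2\ge(\Lambda\log x)/2$.

If $\varepsilon<y_0$, consider the groups $r\ge1$ with $2^{-r}\ge px^{-1/8}$. There are at least
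$c\Lambda$ of them, and each has $d_r\ge c4^{-r}$ and $T4^{-r}\ge x^{3/4}$. For $n\ge4^r(\log x)/8$,
the first summand in \eqref{eq:C} is at least $c\log x$. For smaller $n$ we have $ny_0^2\le1$, so
\[
 e^{-n4^{-r}}A(n)\ge x^{-1/8}\,T\int_{y_0}^{2y_0}ye^{-ny^2}\dd y\ge cx^{3/8}\ge c\log x .
\]
Thus $\CC(\theta,\varepsilon)\ge c\Lambda\log x$, which proves (ii).

\end{document}
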